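\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\fail}{\operatorname{fail}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Cooperative Multi-Player Bandits Without Communication:\\
Four Schedules Suffice for Square-Root Regret, and Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the stochastic bandit problem with $m$ players and $K$ arms, Bubeck, Budzinski and Sellke obtained regret $\tilde O(\sqrt T)$ with shared randomness, no communication and no collisions. Their key lemma confines the players, in any single round, to two adjacent cells of a partition. We determine how far this confinement extends to the whole game. Regret $\tilde O(\sqrt T)$ is attained by a strategy whose entire $m\times T$ array of actions is, with very high probability, one of \emph{four} collision-free arrays determined by the means and the shared seed. With three arrays the optimal regret jumps to $\tilde\Theta(T^{2/3})$, as soon as $m\ge2$ and $K\ge4$. More precisely, it is $\tilde\Theta(\min\{T^{2/3},\rho^{-1/5}\sqrt T\})$ when the list may fail with probability $\rho$. For a single player the threshold is three instead of four. Without a shared seed, the number of arrays must be exponential in $\min(m,K-m)$.
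\end{abstract}

\section{Introduction}

We study a team of $m\ge1$ players facing $K>m$ Bernoulli arms with unknown means $\p=(p(1),\dots,p(K))\in[0,1]^K$, over $T\ge3$ rounds. In round $t$, player $X\in[m]$ pulls an arm $i_t^X$ and observes an independent sample from it. The players share a random seed $\omega$ and may use private randomness, but they never communicate. If $S_t$ is the set of arms pulled in round $t$, the regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{|S|=m}\sum_{i\in S}p(i)-\sum_{i\in S_t}p(i)\Big).
\]
A \emph{collision} occurs when two players pull the same arm in the same round.\footnote{In \cite{BBS21}, colliding players see the same sample and both rewards are counted. The two models coincide until the first collision. For strategies that collide with probability at most $1/T$, passing between them changes the expected regret by $O(m)$ and the parameter $\rho$ below by at most $1/T$. This does not affect our rates.} We call the array $(i_t^X)_{X\in[m],t\in[T]}$ the \emph{schedule} of the game.

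Bubeck, Budzinski and Sellke \cite{BBS21} achieve expected regret $O(mK^{11/2}\sqrt{T\log T})$ while avoiding all collisions with probability $1-1/T$. Their proof rests on a stability property \cite[Lemma 2.2]{BBS21}: although the players hold different estimates of $\p$, in each round they occupy at most two cells of a partition. This concerns one round at a time, and it gives no bound independent of $T$ on the number of ways in which the game can unfold. We ask how small that number can be made.

\begin{defn}
A strategy is \emph{$(\ell,\rho)$-list replicable} if for every $\p$ there are sets $\mathcal L(\p,\omega)$ of at most $\ell$ schedules such that the realized schedule lies in $\mathcal L(\p,\omega)$ with probability at least $1-\rho$. The probability is over all randomness, including $\omega$.
\end{defn}

Our first result is that an absolute constant suffices.

\begin{thm}\label{thm:four}
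For every $\delta\in(0,1/T]$ there is a strategy such that, for all $\p\in[0,1]^K$,
\[
\E[R_T]\le O\Big((K\log T)^{12}\sqrt{T\log(K/\delta)}\Big).
\]
Moreover, for every $\p$ and every value of the seed, there is a set of at most four collision-free schedules that contains the realized schedule with probability at least $1-\delta$. If $m=1$, three schedules suffice.
\end{thm}

Our second result shows that these constants are optimal, and gives the price of a shorter list. Let $R^*(\ell,\rho)$ be the minimax expected regret over $(\ell,\rho)$-list replicable strategies that collide with probability at most $1/T$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $K$ and $\log(T/\rho)$.

\begin{thm}\label{thm:three}
Suppose that $\ell=3$, $m\ge2$ and $K\ge4$, or that $\ell=2$ and $K\ge3$. Then for all $\rho\in(0,1]$,
\[
R^*(\ell,\rho)=\tilde\Theta\Big(\min\big\{T^{2/3},\ \rho^{-1/5}\sqrt T\big\}\Big).
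\]
The lower bound holds even if collisions are allowed and every player observes its own independent sample of every arm in every round.
\end{thm}

Take $\rho=1/T$. The shortest list compatible with regret $\tilde O(\sqrt T)$ then has exactly four elements for a team with $K\ge4$, and exactly three for a single player with $K\ge3$. Our last result shows that the seed is essential.

\begin{thm}\label{thm:seedless}
If an $(\ell,\rho)$-list replicable strategy uses no shared randomness and has expected regret at most $T/K$ on every instance, then $\ell\ge\frac{1-\rho}{e}\,2^{\min(m,K-m)}$.
\end{thm}

One consequence of Theorem~\ref{thm:four} is that the collected data can be analyzed almost as if the schedule had been fixed in advance. By a union bound over the list, any test or confidence set with error probability $\alpha$ under each fixed schedule has error probability at most $4\alpha+\delta$ under our strategy.

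We have not optimized the factor in front of $\sqrt T$, and it is much larger than in \cite{BBS21}. For $K\ge3$, the only case where we do not determine the shortest list is $(m,K)=(2,3)$, where it has three or four elements.

\paragraph{Related works.}
Collision-free strategies with regret $\tilde O(\sqrt T)$ were found in \cite{BB20} for $(m,K)=(2,3)$ and in \cite{BBS21} in general. The lower bounds of \cite{BB20,LS22} use a loop of instances along which the players cannot follow the best arms continuously. Our obstruction is different, and is already present for one player.

The case $\ell=1$ of our definition is, up to constant factors in $\rho$, replicability in the sense of \cite{ILPS22}. It was brought to bandits in \cite{EKK23}. For one player it costs regret $\tilde O(\sqrt T/\rho)$, and the two-armed lower bound of \cite{KIYK24} forces nearly linear regret at $\rho=1/T$. See \cite{DB26} for the dependence on the number of arms. The application to valid inference appears in \cite{KIYK24} for $\ell=1$.

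Lists that may not depend on a seed were introduced in \cite{DPVV23,CMY23}. In that setting, \cite{CPV25} gives single-player bandit algorithms with $2^K$ schedules and regret $\tilde O(\sqrt T)$, or with $O(K/\rho)$ schedules and regret $\tilde O(\sqrt T/\rho)$. It also shows that sublinear regret requires $K$ schedules when $\rho$ is small. To our knowledge, no list size independent of $K$ was known for small $\rho$, even for one player with a seed. Theorem~\ref{thm:seedless} should be compared with a central controller, who can obtain sublinear regret with $K+1$ schedules and no seed by exploring and then applying the mean estimator of \cite{DPVV23}. The Borsuk--Ulam theorem was used earlier for list replicability in \cite{CCMY24}.

We borrow three tools. Random thresholds are used as in \cite{BB20,ILPS22}. The coloring of a tree and the idea of nested layers around a decision boundary come from \cite{BBS21}. Staggered thresholds are the idea behind brick-wall partitions, as used in \cite{DPVV23}.

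\paragraph{Paper organization.}
Section~\ref{sec:tree} builds a decision tree and a rule for rounding noisy signals. Section~\ref{sec:four} combines them to prove Theorem~\ref{thm:four}. Section~\ref{sec:three} proves both halves of Theorem~\ref{thm:three}, and Section~\ref{sec:seedless} proves Theorem~\ref{thm:seedless}.

\paragraph{High level overview of the proofs.}
To have regret $R$, the players should know the relevant means to precision $\eta=R/t$ at time $t$. Their noise is $t^{-1/2}$, so a comparison with a random threshold is ambiguous with probability about $\pi=\sqrt t/R$. Each ambiguous comparison makes the set of possible schedules fork. We let the players stop learning for good after $r$ such comparisons, at a cost of $T\eta$. For $r=1$ the expected cost is $T\eta\pi=T/\sqrt t$, which at $t=R$ forces $R=T^{2/3}$. For $r=2$ it is $T\eta\pi^2=T/R$ at every scale, which allows $R=\sqrt T$. The difficulty is that the decision to stop is itself noisy and may create further forks. Lemma~\ref{lem:round} shows how to stop with at most $r$ forks in total, over all players and all times.

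For the lower bound, some player must base an early action on its data. That action is ambiguous along a wall in the space of instances. With only three schedules available, the other players have no freedom left on the wall, so they behave identically all along it. The wall passes through instances with different optimal arms, and this common behavior is wrong on one of them.

\section{A tree and a rounding rule}\label{sec:tree}

\subsection{The tree $\mathcal T$}

Let $D=K\lceil\log_{3/2}T\rceil$, and let $U=(U_1,\dots,U_D)$ be independent uniform variables in $[1/3,2/3]$, taken from the seed. We define a binary tree $\mathcal T$ of depth $D$. Each node $v$ carries an interval $[\lo_v(i),\hi_v(i)]$ for every arm $i$, equal to $[0,1]$ at the root. Arm $i$ is \emph{active} at $v$ if $\hi_v(i)$ is at least the $m$-th largest of the numbers $\lo_v(1),\dots,\lo_v(K)$. Let $\lambda(v)$ be the largest length of the interval of an active arm.

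A node $v$ of depth $k-1$ selects an active arm $i$ whose interval has length $\lambda(v)$, and asks whether its mean is at most $\theta=\lo_v(i)+U_k\lambda(v)$. Ties are always broken by index. In the two children, the interval of $i$ is replaced by $[\lo_v(i),\theta]$ and by $[\theta,\hi_v(i)]$. Along any path from the root, the set of active arms shrinks and $\lambda$ is nonincreasing.

The correct answers for $\p$ define a path $v_0,\dots,v_D$, whose intervals contain the true means. The \emph{margin} $M_k$ is the value $|p(i)-\theta|$ for the question asked at $v_{k-1}$. We set
\[
W_k=\min(M_1,\dots,M_k),\qquad W_0=\infty.
\]
For $\eta>0$, let $v(\eta)$ be the deepest $v_k$ with $W_k\ge\eta$.

\begin{lem}\label{lem:margin}
For all $\p$ and $\eta>0$, we have $\E[\lambda(v(\eta))]\le6D\eta+1/T$.
\end{lem}

\begin{proof}
An interval that has been split $D/K$ times has length at most $1/T$. If $\lambda(v_D)>1/T$, all $D$ splits were applied to intervals longer than $1/T$. Then every arm was split exactly $D/K$ times, a contradiction. Hence
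\[
\lambda(v(\eta))\le\frac1T+\sum_{k=1}^D\lambda(v_{k-1})\mathbf 1\{M_k<\eta\}.
\]
Given $U_1,\dots,U_{k-1}$, the $k$-th threshold is uniform on an interval of length $\lambda(v_{k-1})/3$. So each summand has expectation at most $6\eta$.
\end{proof}

\subsection{Coloring the tree}

We next specify what a player pulls while it sits at a node. The construction follows \cite[Lemma 2.4]{BBS21}.

\begin{lem}\label{lem:color}
One can assign an arm to every triple (player, round, node) so that the following hold.
\begin{enumerate}
\item A player who stays at $v$ for $mK$ consecutive rounds pulls every arm active at $v$.
\item In a round where every player is at $v_k$ or $v_{k+1}$, there is no collision and the regret is at most $2K\lambda(v_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S(v)$ consist of the $m$ arms with the largest $\lo_v$. If arm $i$ is active and outside $S(v)$, obtain $S_i(v)$ from $S(v)$ by replacing the arm with the smallest $\lo_v$ by $i$. Otherwise let $S_i(v)=S(v)$. For each $i$, go down the tree and order each $S_i(v)$ so that the arms it shares with the parent's set keep their positions. The rounds cycle through the pairs $(i,c)\in[K]\times[m]$. In a round $(i,c)$, player $X$ at node $v$ pulls the arm in position $X+c \pmod m$ of $S_i(v)$. This gives the first item. In the situation of the second, there is no collision, and the set $S$ of pulled arms satisfies
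\begin{equation}\label{eq:between}
S_i(v_k)\cap S_i(v_{k+1})\subseteq S\subseteq S_i(v_k)\cup S_i(v_{k+1}).
\end{equation}

Let $S^*$ be an optimal set and let $v$ lie on the true path. All arms of $S^*$ are active at $v$, so their total mean is at most $\sum_{j\in S(v)}\lo_v(j)+m\lambda(v)$. By the definition of activity, the total mean of $S_i(v)$ is at least $\sum_{j\in S(v)}\lo_v(j)-\lambda(v)$. Thus $S_i(v)$ has regret at most $K\lambda(v)$.

Finally, the regret of any $m$-set $S$ equals $\sum_{j\in S\triangle S^*}|p(j)-\mu|$, where $\mu$ is the $m$-th largest mean. By \eqref{eq:between}, it is at most the sum of the regrets of $S_i(v_k)$ and $S_i(v_{k+1})$.
\end{proof}

\subsection{Rounding with few forks}\label{sec:round}

Fix integers $r,N\ge1$ and put $G=3mN+1$ and $H=(N+2)G$. Let $u=(u_1,u_2,\dots)$ be a fixed sequence of at most $N$ \emph{signals} in $[-H,H]$. We call $u_n$ \emph{small} if $|u_n|<H$. Let $s_n(u)$ be the $r$-th smallest of $|u_1|,\dots,|u_{n-1}|$, with $s_n(u)=\infty$ for $n\le r$, and set
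\[
w_n(u)=\min\{u_n,\ s_n(u)-Gn\}.
\]
Each player receives its own estimates $\hat u_1,\hat u_2,\dots$ one at a time. They are \emph{admissible} if $|\hat u_n-u_n|\le1$ for all $n$.

\begin{defn}[Rounding rule]
At step $n$, let $z$ be the number of zeros that player $X$ has output so far. The player outputs $1$ if $w_n(\hat u)>3(mz+X)$, and outputs $0$ otherwise.
\end{defn}

\begin{lem}\label{lem:round}
For admissible estimates, the following hold.
\begin{enumerate}
\item If a player outputs $1$ at step $n$, then $u_n>0$.
\item Let $u_n=H$. If some player outputs $1$ at a later step, or if fewer than $r$ of $u_1,\dots,u_{n-1}$ are small, then all players output $1$ at step $n$.
\item Let $B^X$ be the set of strings that player $X$ can output, over all admissible estimates. Then $\sum_X(|B^X|-1)\le r$. In particular $\prod_X|B^X|\le2^r$, and $|B^X|\le r+1$ for each $X$.
\end{enumerate}
\end{lem}

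\begin{proof}
Write $w_n=w_n(u)$ and $s_n=s_n(u)$. The sequence $s_n$ is nonincreasing. Order statistics are $1$-Lipschitz in the supremum norm, so $|w_n(\hat u)-w_n|\le1$. All thresholds lie in $[3,3mN]$. Therefore
\begin{equation}\label{eq:forced}
\text{an output $1$ at step $n$ requires $w_n>0$, and an output $0$ requires $w_n\le G$.}
\end{equation}
The first item follows. For the second, an output $1$ at step $n'>n$ gives $s_n\ge s_{n'}>G(n+1)$, and the other hypothesis gives $s_n\ge H>G(n+1)$. In both cases $w_n>G$.

For the third item, let $B_n^X$ be the set of possible outputs of $X$ after $n$ steps. We claim that distinct strings in $B_n^X$ have distinct numbers of zeros. Suppose this first fails at step $n$. Then a string with $z$ zeros can be extended by $0$, while a string with $z+1$ zeros can be extended by $1$. This gives
\[
3(m(z+1)+X)-1<w_n\le3(mz+X)+1,
\]
which is impossible.

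By the claim, distinct pairs (player, string in $B^X_{n-1}$) use thresholds at least $3$ apart at step $n$. A string has two possible extensions only if its threshold is within $1$ of $w_n$. So $\sum_X(|B_n^X|-1)$ grows by at most one per step. Call a step where it grows a \emph{fork}. By \eqref{eq:forced}, $0<w_n\le G$ at every fork.

Suppose that $n$ is the $(r+1)$-st fork. Then $s_n>Gn$. Each earlier fork $n'$ therefore has $s_{n'}-Gn'>G$, so that $u_{n'}=w_{n'}\in(0,G]$. There are $r$ earlier forks, and so $s_n\le G$, a contradiction.
\end{proof}

\section{The scenario with four schedules}\label{sec:four}

\subsection{The strategy}

Fix $r\in\{1,2\}$ and $\delta\le1/T$. We set
\[
L=D^2,\qquad N=L\lceil\log_4T\rceil,\qquad \sigma=\sqrt{mK\log(2mKT/\delta)},\qquad P=16L^2H\sigma,
\]
with $G$ and $H$ as in Section~\ref{sec:round}. The last parameter is an integer $\tau\ge P\sqrt T$. Let $t_0=0$ and $t_j=4^j\tau$ for $j\ge1$, and let $J$ be the largest $j$ with $t_j<T$. \emph{Phase} $j\in[J+1]$ consists of the rounds $t_{j-1}<t\le\min(t_j,T)$. We write $\varepsilon_j=\sigma/\sqrt{t_j}$.

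At the end of phase $j\le J$, the players run the \emph{tests} numbered $(j-1)L<n\le jL$, which we call \emph{block} $j$. Test $n$ has the label $\kappa(n)\in[D]$ congruent to $n$ modulo $D$. It compares $W_{\kappa(n)}$ with a threshold $h_n$. The thresholds come from the seed and are independent of each other and of $U$, with
\[
h_n\ \text{uniform in}\ [\gamma^{4n},\gamma^{4n-1}],\qquad\text{where }\gamma=4^{-1/(4L)}.
\]
For $n$ in block $j$, the five numbers $\gamma^{4n},\dots,\gamma^{4n-4}$ lie in $[4^{-j},4^{1-j}]$ and are at least $g_j:=4^{-j}/(4L)$ apart. Since $2^j\le\sqrt{T/\tau}$ for $j\in[J]$, we have
\begin{equation}\label{eq:room}
\frac{\varepsilon_j}{g_j}=\frac{4L\sigma2^j}{\sqrt\tau}\le\frac{4L\sigma}{P}\le\frac1{H+1}.
\end{equation}
Write $\clip_I$ for the projection onto an interval $I$. The signal of a test $n$ in block $j$ is
\begin{equation}\label{eq:signal}
u_n=\clip_{[-H,H]}\Big(\frac{W_{\kappa(n)}-h_n}{\varepsilon_j}\Big).
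\end{equation}
It depends only on $\p$ and the seed.

\begin{defn}
A \emph{chain} of length $k\le D$ is a sequence of tests $n_1,\dots,n_k$ with $\kappa(n_i)=i$ and $n_{i+1}>n_i+D$. For a set $\A$ of tests, $d(\A)$ is the largest length of a chain in $\A$, or $0$ if there is none.
\end{defn}

Each player keeps a set $\A$ of \emph{accepted} tests, initially empty, and a node $v$ of depth $d(\A)$. During a phase it stays at $v$ and pulls arms according to Lemma~\ref{lem:color}. At the end of phase $j\le J$ it does the following.
\begin{enumerate}
\item Compute the empirical means $q(i)$ of the arms active at $v$, from the samples of phase $j$.
\item Descend from $v$ to a leaf, answering the questions according to $\q$. For $k\ge d(\A)$, let $\hat v_k$ be the node reached at depth $k$. For $k>d(\A)$, let $\hat W_k$ be the smallest empirical margin $|q(i)-\theta|$ met between $v$ and $\hat v_k$. For $k\le d(\A)$, let $\hat W_k=\infty$.
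\item For each $n$ in block $j$, define $\hat u_n$ by \eqref{eq:signal} with $\hat W$ in place of $W$, and feed it to the rounding rule. Add $n$ to $\A$ if the output is $1$. A single run of the rule continues through all blocks.
\item Move to $\hat v_{d(\A)}$.
\end{enumerate}

\subsection{Accuracy and absence of collisions}

Let $\Omega$ be the event that, for all $j\le J$, all empirical means computed at the end of phase $j$ are within $\varepsilon_j$ of the true means. Since $\tau\ge mK$, each of them uses at least $\lfloor3t_j/(4mK)\rfloor\ge t_j/(2mK)$ fresh samples. Hoeffding's inequality and a union bound give $\P(\Omega\mid\omega)\ge1-\delta$ for every seed.

\begin{lem}\label{lem:accurate}
On $\Omega$, the following hold for every player at all times. Its estimates $\hat u_n$ are admissible, every accepted test $n$ satisfies $W_{\kappa(n)}\ge\gamma^{4n}$, and the player is at $v_{d(\A)}$.
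\end{lem}

\begin{proof}
We use induction on the phase. At the start of phase $j$, let $d=d(\A)$ and $\nu=\max(\A\cup\{0\})$. The induction hypothesis, applied to the last test of a longest chain, gives $W_d\ge\gamma^{4\nu}$. This is also true if $d=0$. With $I=[\varepsilon_j,\gamma^{4\nu}]$, we claim that
\begin{equation}\label{eq:clip}
|\clip_I(\hat W_k)-\clip_I(W_k)|\le\varepsilon_j\qquad\text{for all }k.
\end{equation}
The margins $M_1,\dots,M_d$ do not affect $\clip_I(W_k)$. As long as $\q$ and $\p$ give the same answers, they are asked the same questions, and their margins differ by at most $\varepsilon_j$. At the first question that they answer differently, the threshold lies between $q(i)$ and $p(i)$. From then on both $W_k$ and $\hat W_k$ are at most $\varepsilon_j$. This proves \eqref{eq:clip}, and it also shows that $\hat v_k=v_k$ whenever $k\ge d$ and $W_k>\varepsilon_j$.

Let $n$ be in block $j$. Then $n>\nu$, so $[h_n-H\varepsilon_j,h_n+H\varepsilon_j]\subseteq I$ by \eqref{eq:room}. Hence \eqref{eq:clip} gives $|\hat u_n-u_n|\le1$. If $n$ is accepted, then $u_n>0$ by Lemma~\ref{lem:round}, so $W_{\kappa(n)}>h_n\ge\gamma^{4n}$. The new depth $k$ therefore has $W_k\ge4^{-j}>\varepsilon_j$, and the player moves to $v_k$.
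\end{proof}

Call test $n$ \emph{clear} if $W_{\kappa(n)}\ge\gamma^{4n-4}$. By \eqref{eq:room}, a clear test has $u_n=H$. The second item of Lemma~\ref{lem:round} then shows that on $\Omega$, at the end of every phase,
\begin{equation}\label{eq:catchup}
\text{if some player has accepted $n'$, then every player has accepted all clear tests $n<n'$.}
\end{equation}

\begin{lem}\label{lem:nocollision}
On $\Omega$, the depths of any two players differ by at most one in every round. In particular there is no collision.
\end{lem}

\begin{proof}
Suppose that one player has accepted a chain $n_1,\dots,n_k$. For $i<k$, the test $n_i+D$ has label $i$, is clear by Lemma~\ref{lem:accurate}, and is smaller than $n_k$. By \eqref{eq:catchup}, every player has accepted the chain $n_1+D,\dots,n_{k-1}+D$. Now apply Lemma~\ref{lem:color}.
\end{proof}

\subsection{The regret}

For each integer $j\le J$, let $\Lambda_j=\lambda(v(4^{1-j}))$. For $j\le0$ this node is the root. The variables $\Lambda_j$ depend on the seed only through $U$, and Lemma~\ref{lem:margin} gives
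\begin{equation}\label{eq:Lambda}
\E[\Lambda_j]\le25D\,4^{-j}.
\end{equation}
Let $E_j$ be the event that at least $r$ signals in blocks $1,\dots,j$ are small. It is empty for $j\le0$. Given $U$, the signals are independent, and a signal in block $i$ is small with probability at most $2H\varepsilon_i/g_i$. Therefore
\begin{equation}\label{eq:pi}
\P(E_j\mid U)\le\Big(\sum_{i=1}^j\frac{2LH\varepsilon_i}{g_i}\Big)^r\le\pi_j^r,\qquad\text{where }\pi_j:=\frac{P2^j}{\sqrt\tau}.
\end{equation}

\begin{lem}\label{lem:regret}
We have $\displaystyle\E[R_T]\le m+200KD\Big((J+1)\tau+T\sum_{i=1}^J4^{-i}\pi_i^r\Big)$.
\end{lem}

\begin{proof}
Block $j$ contains the chain $n_k=(j-1)L+(k-1)(D+1)+1$, $k\in[D]$, and $n_k$ is clear whenever $W_k\ge4^{1-j}$. So on $\Omega$,
\begin{equation}\label{eq:progress}
\text{a player who has accepted all clear tests of block $j$ is at or below $v(4^{1-j})$.}
\end{equation}
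Outside $E_j$, all players accept these tests, by Lemma~\ref{lem:round}.

Now consider a round of phase $j+1$. If $E_j$ holds, let $i\le j$ be the first index for which $E_i$ holds. Then all players are at or below $v(4^{1-(i-1)})$. By Lemmas~\ref{lem:color} and~\ref{lem:nocollision}, on $\Omega$ the regret of the round is in all cases at most
\begin{equation}\label{eq:perround}
2K\Big(\Lambda_j+\sum_{i=1}^j\mathbf 1_{E_i}\Lambda_{i-1}\Big).
\end{equation}
Phase $j+1$ has at most $4^{j+1}\tau$ rounds, and the complement of $\Omega$ contributes at most $mT\delta\le m$. The lemma follows from \eqref{eq:Lambda} and \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take $r=2$ and $\tau=\lceil P\sqrt T\rceil$, and fix $\p$ and the seed. By Lemma~\ref{lem:accurate}, on $\Omega$ the schedule is determined by the strings that the players output. By Lemma~\ref{lem:round}, at most four schedules occur on $\Omega$, and at most three if $m=1$. They are collision-free by Lemma~\ref{lem:nocollision}.

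Since $T4^{-i}\pi_i^2=TP^2/\tau\le\tau$, Lemma~\ref{lem:regret} bounds the regret by $O(KDP\sqrt T\log T)$. Finally, $D=O(K\log T)$ and $P=O\big((K\log T)^{10}\sqrt{\log(K/\delta)}\big)$.
\end{proof}

\section{The scenario with two or three schedules}\label{sec:three}

\subsection{A strategy with two schedules}

The upper bound in Theorem~\ref{thm:three} follows from the next statement.

\begin{prop}
For all $K>m\ge1$, we have $R^*(2,\rho)=\tilde O(\min\{T^{2/3},\rho^{-1/5}\sqrt T\})$.
\end{prop}

\begin{proof}
Take $r=1$ and $\delta=\min(1/T,\rho/2)$. The strategy of Section~\ref{sec:four} has at most two schedules on $\Omega$. For $\tau=\lceil PT^{2/3}\rceil$ we have $T\sum_i4^{-i}\pi_i\le TP/\sqrt\tau\le\tau$, so Lemma~\ref{lem:regret} gives regret $\tilde O(T^{2/3})$.

For the other bound, we allow players who have stopped to resume after a delay of $a$ phases. Set
\[
a=\big\lceil\tfrac15\log_2(2/\rho)\big\rceil,\qquad\tau=\lceil2^aP\sqrt T\rceil.
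\]
Draw further independent thresholds $h_n'$, uniform in $[\gamma^{4n-2},\gamma^{4n-3}]$. Let $\nu$ again denote $\max(\A\cup\{0\})$ at the start of phase $j$. At the end of each phase $a<j\le J$, before it moves, a player also \emph{retests} every $n>\nu$ in block $j-a$: it adds $n$ to $\A$ if $\hat W_{\kappa(n)}>h_n'$. Retests are not fed to the rounding rule.

\paragraph{Accuracy and collisions.}
We work on $\Omega$. For a retested $n$, the interval $[h_n'-\varepsilon_j,h_n'+\varepsilon_j]$ lies in the interior of the interval $I$ of \eqref{eq:clip}. Hence
\begin{equation}\label{eq:retest}
\text{the retest accepts if $W_{\kappa(n)}>h_n'+\varepsilon_j$, and rejects if $W_{\kappa(n)}<h_n'-\varepsilon_j$.}
\end{equation}
Since $h_n'\ge h_n+g_{j-a}$, it follows from \eqref{eq:room} that an accepted retest has $u_n=H$, and in particular $W_{\kappa(n)}\ge\gamma^{4n}$. So the induction proving Lemma~\ref{lem:accurate} goes through unchanged.

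We claim that by the end of phase $j$, every player has accepted every clear test $n$ of block $j-a$. If $n>\nu$, this follows from \eqref{eq:retest}. If $n=\nu$, there is nothing to prove. If $n<\nu$, then $\nu$ was accepted by the rounding rule, because earlier retests concern earlier blocks. Then $n$ was accepted too, by Lemma~\ref{lem:round}. The claim shows that \eqref{eq:catchup} remains true when $n'$ is accepted by a retest. So Lemma~\ref{lem:nocollision} still holds.

\paragraph{The list.}
Let $E'$ be the event that $|W_{\kappa(n)}-h_n'|\le\varepsilon_{i+a}$ for some test $n$ in some block $i\le J-a$. Outside $E'$, the outcome of every retest is fixed by \eqref{eq:retest}. Outside $E_{J-a}$, the rounding rule accepts every test of these blocks with $u_n=H$, so retests add nothing. In either case, the schedule on $\Omega$ is determined by the outputs of the rounding rule, and it takes at most two values.

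Given $U$, the two events are independent. If $J\le a$, both are empty. Otherwise $2^J\le\sqrt{T/\tau}$, and \eqref{eq:pi} gives
\[
\P(E_{J-a}\mid U)\le\pi_{J-a}\le4^{-a},\qquad
\P(E'\mid U)\le\sum_{i\le J-a}\frac{2L\varepsilon_{i+a}}{g_i}\le2^{-a}\pi_{J-a}\le8^{-a}.
\]
The list therefore fails with probability at most $32^{-a}+\delta\le\rho$.

\paragraph{The regret.}
By the claim and \eqref{eq:progress}, we may replace $\Lambda_{i-1}$ in \eqref{eq:perround} by $\min(\Lambda_{i-1},\Lambda_{j-a})\le\sqrt{\Lambda_{i-1}\Lambda_{j-a}}$. By \eqref{eq:Lambda}, \eqref{eq:pi} and the Cauchy--Schwarz inequality,
\[
\E\big[\mathbf 1_{E_i}\sqrt{\Lambda_{i-1}\Lambda_{j-a}}\big]\le\pi_i\cdot25D\,2^{1-i}2^{a-j}=\frac{50DP2^{a-j}}{\sqrt\tau}.
\]
Multiplying by the length of phase $j+1$ gives at most $200DP2^a\sqrt T\le200D\tau$. Summing over $i$ and $j$, the regret is $O(KD(J+1)^2\tau)=\tilde O(\rho^{-1/5}\sqrt T)$.
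\end{proof}

\subsection{A family of instances}

For the rest of this section, $(\ell,m,K)$ is as in Theorem~\ref{thm:three}. We put $f=m$ if $\ell=2$ and $f=m-1$ if $\ell=3$, so that $f\ge1$. An $m$-set is \emph{optimal} for a vector if it maximizes the sum of the coordinates.

\begin{lem}\label{lem:gadget}
There are $\x_1,\dots,\x_K\in\{-1,0,1\}^K$ and a set $Y\subseteq\{-1,0,1\}^K$ with $|Y|\le K^2$ such that:
\begin{enumerate}
\item no $m$-set is optimal for all the $\x_i$;
\item for every $i$ and every $\y\in Y$, some $m$-set is optimal for both $\x_i$ and $\y$;
\item for every set $F$ of $f$ arms, there is $\y\in Y$ such that no optimal set of $\y$ contains $F$.
\end{enumerate}
\end{lem}

\begin{proof}
If $K\ge m+2$, take $\x_i=-\mathbf e_i$ and $Y=\{\x_1,\dots,\x_K\}$. The optimal sets of $\x_i$ are those that avoid $i$, and the three items follow.

If $K=m+1$, our assumptions give $m\ge\ell$. Take $\x_i=\mathbf e_i$, and let $Y$ consist of the indicator vectors of the sets of size $K-f=\ell-1$. A set is optimal for one of these vectors exactly when it contains its support. The first item holds because $m<K$, and the second because $m\ge\ell$. For the third, take the indicator of the complement of $F$.
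\end{proof}

Let $\Sigma\subseteq[-1,1]^K$ be the union of the at most $K^3$ triangles with vertices $0,\x_i,\y$, for $i\in[K]$ and $\y\in Y$. Some of them may be degenerate. The set $\Sigma$ is star-shaped, so it has the classical Phragm\'en--Brouwer property, whose short proof we recall.

\begin{lem}\label{lem:separate}
Suppose that every path in $\Sigma$ between two given points meets the union of finitely many pairwise disjoint closed sets. Then one of these sets meets every such path.
\end{lem}

\begin{proof}
By induction it suffices to treat two sets. Their complements $O,O'$ form an open cover of $\Sigma$. Since $H_1(\Sigma)=0$, the Mayer--Vietoris sequence shows that $H_0(O\cap O')\to H_0(O)\oplus H_0(O')$ is injective. So two points that are joined by a path in $O$ and by a path in $O'$ are joined by a path in $O\cap O'$.
\end{proof}

\subsection{The lower bound}

In this subsection, $C$ and $1/c$ denote positive quantities bounded by fixed powers of $K$. They may change from line to line. The following proposition completes the proof of Theorem~\ref{thm:three}.

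\begin{prop}
Every $(\ell,\rho)$-list replicable strategy, even with full feedback, satisfies
\[
\sup_{\p}\E[R_T]\ge c\,(\log T)^{-2/3}\min\big\{T^{2/3},\rho^{-1/5}\sqrt T\big\}.
\]
\end{prop}

\begin{proof}
Let $R>0$ be an upper bound on the expected regret over all instances. Let $t$ be an integer with $16KR\le t\le T$, and set $\Delta=4KR/t\le1/4$. We identify $\x\in\Sigma$ with the instance $\frac12\mathbf 1+\Delta\x$.

Condition on the seed, so that the players are independent. Let $\reg(\x)$ be the conditional expected regret. Let $\fail(\x)$ be the conditional probability that the schedule is not among the $\ell$ most likely ones. Averaging over the seed, we have $\E[\reg(\x)]\le R$ and $\E[\fail(\x)]\le\rho$ for every $\x$.

All means lie in $[1/4,3/4]$. By Pinsker's inequality, passing from $\x$ to $\x'$ changes the law of one player's first $t$ actions by at most $2\Delta\sqrt t\,|\x-\x'|_2$ in total variation. It changes the law of the schedule, and hence $\fail$, by at most $2\Delta\sqrt{mT}\,|\x-\x'|_2$.

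\paragraph{Some player decides early.}
With probability at least $1/2$, the seed satisfies $\sum_i\reg(\x_i)\le2KR$. Fix such a seed, and let $\mu_i$ be the law of the first $t$ rounds of the schedule under $\x_i$. By the first item of Lemma~\ref{lem:gadget}, any joint action has regret at least $\Delta$ on one of the $\x_i$. Summing over all arrays $z$ of $t$ rounds, we get
\[
t\Delta\sum_z\min_i\mu_i(z)\le2KR,\qquad\text{that is,}\qquad\sum_z\min_i\mu_i(z)\le\frac12.
\]
Hence the total variation distances from $\mu_1$ to the other $\mu_i$ sum to at least $1/2$.

Put $\beta=1/(6K^2)$. Each $\mu_i$ is a product over the players. So there are an index $i$, a player $X$, and an event $B$ determined by the first $t$ actions of $X$, such that $\phi(\x):=\P_{\x}(B\mid\omega)$ satisfies
\begin{equation}\label{eq:early}
|\phi(\x_1)-\phi(\x_i)|\ge3\beta.
\end{equation}
The function $\phi$ is $2\Delta\sqrt t$-Lipschitz, so \eqref{eq:early} forces $\Delta\sqrt t\ge c$. Taking $t=T$ shows that $R\ge c\sqrt T$, which also holds trivially if $16KR>T$. Replacing $R$ by $\max(R,\sqrt T)$ thus loses only a factor $C$, and we assume from now on that $R\ge\sqrt T$. In particular $T\Delta^2\ge1$.

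By \eqref{eq:early}, there is an interval $I\subseteq[\beta,1-\beta]$ of length $\beta$ lying strictly between $\phi(\x_1)$ and $\phi(\x_i)$. For $\alpha\in I$, the \emph{wall} $Z_\alpha=\{\x\in\Sigma:\phi(\x)=\alpha\}$ meets every path from $\x_1$ to $\x_i$. Call the level $\alpha$ \emph{intact} if $\fail\le\beta/3$ everywhere on $Z_\alpha$, and \emph{broken} otherwise.

\paragraph{On an intact wall, $f$ players have no choice.}
Let $\mathcal F$ be the set of all players if $\ell=2$, and of all players except $X$ if $\ell=3$. Let $\alpha$ be intact and $\x\in Z_\alpha$. We claim that, given $B$, the actions of $\mathcal F$ over all $T$ rounds equal one fixed array with probability at least $2/3$.

Both $B$ and its complement have probability at least $\beta$, so each contains one of the $\ell$ most likely schedules. If one of the two events contains only one of them, then that schedule has conditional probability at least $2/3$ given the event. When $\ell=2$, this applies to $B$. When $\ell=3$, it applies to $B$ or to its complement, and the actions of $\mathcal F$ are independent of $B$. This proves the claim.

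It follows that $Z_\alpha$ is the union of the finitely many pairwise disjoint closed sets
\[
Z_{\alpha,z}=\big\{\x\in Z_\alpha:\ \P_{\x}(B\text{ holds and }\mathcal F\text{ follows }z\mid\omega)\ge2\alpha/3\big\},
\]
where $z$ ranges over the $f\times T$ arrays of arms. By Lemma~\ref{lem:separate}, a single $Z_{\alpha,z}$ meets the polygonal path $\x_1\to\y\to\x_i$ for every $\y\in Y$.

By the third item of Lemma~\ref{lem:gadget}, we can choose $\y\in Y$ such that, in at least $T/K^2$ rounds, $z$ has a collision or its arms lie in no optimal set of $\y$. Take a point $\x=(1-s)\x_k+s\y$ of $Z_{\alpha,z}$, with $k\in\{1,i\}$ and $s\in[0,1]$. By the second item of the same lemma, the regret of any $m$-set is affine along this segment. So a set that is not optimal for $\y$ has regret at least $s\Delta$ at $\x$. A collision costs at least $1/4\ge s\Delta$. Therefore
\begin{equation}\label{eq:costly}
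\reg\big((1-s)\x_k+s\y\big)\ge\frac{\beta Ts\Delta}{2K^2}.
\end{equation}

\paragraph{Counting levels.}
Let $Q$ be the sum, over all $k\in[K]$ and $\y\in Y$, of the Lebesgue measure of the set of $s\in[0,1]$ satisfying \eqref{eq:costly}. By Markov's inequality,
\[
\E[Q]\le K^3\int_0^1\min\Big(1,\frac{CR}{Ts\Delta}\Big)ds\le\frac{CR\log T}{T\Delta}.
\]
Every intact level is the value of $\phi$ at such a point. So the intact levels have measure at most $C\Delta\sqrt t\,Q$.

For the broken levels, fix a net of $\Sigma$ with mesh $\beta/(12\Delta\sqrt{mT})$. Since $\Sigma$ is a union of at most $K^3$ triangles, the net can be chosen with at most $CT\Delta^2$ points. Let $Q'$ count the points of the net where $\fail>\beta/6$. Then $\E[Q']\le CT\Delta^2\rho$. By the two Lipschitz bounds, every broken level is within $\sqrt{t/T}$ of the value of $\phi$ at one of these points. So the broken levels have measure at most $2\sqrt{t/T}\,Q'$.

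We have shown that $\beta\le C\Delta\sqrt t\,Q+2\sqrt{t/T}\,Q'$ with probability at least $1/2$ over the seed. Note that $Q$ and $Q'$ do not depend on our choices of $i$, $X$ and $B$. Taking expectations and substituting $\Delta=4KR/t$, we obtain
\begin{equation}\label{eq:master}
c_0\le\frac{R\sqrt t\log T}{T}+\frac{\rho R^2\sqrt T}{t^{3/2}}\qquad\text{for all integers }t\in[16KR,T],
\end{equation}
for some $c_0\in[K^{-O(1)},1]$.

Finally, let $t=\lfloor(c_0T/(2R\log T))^2\rfloor$, which is at most $T$ because $R\ge\sqrt T$. If $t<16KR$, then $R\ge c\,(T/\log T)^{2/3}$. Otherwise \eqref{eq:master} applies, and its first term is at most $c_0/2$. Its second term then gives $c\le\rho R^5(\log T)^3/T^{5/2}$, that is, $R\ge c\,\rho^{-1/5}\sqrt T(\log T)^{-3/5}$.
\end{proof}

\section{The scenario without shared randomness}\label{sec:seedless}

Without a seed, we can find a single instance on which many players are undecided at once.

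\begin{proof}[Proof of Theorem~\ref{thm:seedless}]
Let $n=\min(m,K-m)$. View the sphere $\mathbb S^n$ as the set of real polynomials $z$ of degree at most $n$ whose coefficient vector has norm one. Each $z$ is nonzero at $m$ or more of the points $1,\dots,K$. By compactness, there is $b>0$ such that every $z$ satisfies $|z(i)|\ge b$ at $m$ or more of them. Define
\[
\psi_z(i)=\clip_{[-1,1]}(z(i)/b),\qquad p_z(i)=|\psi_z(i)|.
\]
The $m$ best arms of $\p_z$ have mean $1$, and $\p_{-z}=\p_z$.

Let $i^X$ be the arm that player $X$ pulls most often. The map
\[
z\longmapsto\big(\E_{\p_z}[\psi_z(i^X)]\big)_{X\in[n]}
\]
from $\mathbb S^n$ to $\mathbb R^n$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $z$, and we work on the instance $\p_z$.

Put $\xi_X=1-\E[p_z(i^X)]$. Player $X$ pulls $i^X$ at least $T/K$ times, so the expected regret is at least $(T/K)\sum_X\xi_X$. Hence $\sum_X\xi_X\le1$. For $X\in[n]$, the positive and negative parts of $\psi_z(i^X)$ both have expectation $(1-\xi_X)/2$. Since $\mathbf 1\{\psi\ge0\}\le\psi^++1-|\psi|$ for $\psi\in[-1,1]$, we get
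\[
\P\big(\psi_z(i^X)\ge0\big)\le\frac{1+\xi_X}{2},
\]
and the same bound holds for $\P(\psi_z(i^X)\le0)$. So every action sequence of $X$ has probability at most $(1+\xi_X)/2$. The players are independent, so every schedule has probability at most $2^{-n}\prod_{X\le n}(1+\xi_X)\le e\,2^{-n}$. Therefore $1-\rho\le e\,\ell\,2^{-n}$.
\end{proof}

\end{document}
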